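# Negative coefficients in cut-generating functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex $S$-free set yields cuts through its gauge, which is nonnegative, and through its smallest representation, which may take negative values. We show that repeated cutting cannot make up for the difference. For every $q\geqslant 4$, we construct a bounded linear program with $q$ nonnegative integer variables and one continuous variable whose optimal value is proved by a single cut from a smallest representation. This cut has $q-1$ negative coefficients out of $q+1$. No finite number of rounds of cuts with fewer negative coefficients proves the same bound, whatever the tableaux and the $S$-free sets. For proofs with rational data, both numbers are sharp in bounded mixed integer programs: negative coefficients are never needed when $q\leqslant 3$, and more than $q-1$ are never needed when there is one continuous variable. When $S$ is a union of half-spaces, we also show that one cut can replace exponentially many nonnegative ones.

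**Keywords:** Integer programming; Cut-generating functions; $S$-free sets; Gauges; Finite convergence

## 1 Introduction

### 1.1 The model, examples

We consider feasible sets
$$\{(y,z)\in P \,:\, y\in S\}, \tag{1}$$
where $P\subset\mathbb R^q\times\mathbb R^d$ is a polytope and $S\subset\mathbb R^q$ is closed. Put $n=q+d$.

A *tableau* for $P$ is a list of $n$ affine functions $x_1,\dots,x_n$ of $(y,z)$ that are nonnegative on $P$ and have independent linear parts. The slacks of any basis form a tableau, whether the basis is feasible or not, and redundant constraints may be used. In the coordinates $x$ we have $y=f+Rx$, where $R=[r_1,\dots,r_n]$. Thus (1) is contained in
$$X=\{x\in\mathbb R^n_+ \,:\, f+Rx\in S\}.$$
A *cut* is an inequality $c^\top x\geqslant 1$ valid for $X$.

Conforti, Cornuéjols, Daniilidis, Lemaréchal and Malick [CCDLM2013] developed a general theory of the *cut-generating functions* $\rho$, which produce cuts by $c_j=\rho(r_j)$. Let $V$ be a closed convex neighborhood of $f$ that is *$S$-free*, meaning that its interior misses $S$. Every sublinear $\rho$ with $V=f+\{r:\rho(r)\leqslant 1\}$ generates cuts. Among these representations of $V$ there are a largest one, the gauge $\gamma$, and a smallest one $\mu$ [BCZ2011], [CCDLM2013, Theorem 2]. If $V=\{y: k_i(y)\geqslant 0,\ i=1,\dots,\ell\}$ and each affine function $k_i$ defines a facet, then
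$$\mu(r)=\max_i\Big(1-\frac{k_i(f+r)}{k_i(f)}\Big),\qquad \gamma(r)=\max\{0,\mu(r)\}. \tag{2}$$
The resulting formula for $\gamma$ remains correct when some $k_i$ are redundant.

*Example 1 (Free integer variables).* Let $S=\mathbb Z^q$, as in [ALWW2007]. Every nonempty open cone meets $S-f$, so every sublinear cut-generating function is nonnegative. We obtain the intersection cuts of Balas [B1971]. □

*Example 2 (One constraint kept in $S$).* Let $y=(u,t_1,t_2,t_3)$ and $w=2t_1+t_2+t_3$. We maximize $z$ subject to $y\in\mathbb Z^4$ and
$$0\leqslant z\leqslant \min\big\{t_1,\ t_2,\ t_3,\ \tfrac12(4u-w),\ \tfrac23(w-3u+2)\big\},\qquad 2t_1+3t_2+2t_3\leqslant 8 .$$
Let $S$ consist of the integer points satisfying the last constraint, and let $x_1,\dots,x_5$ be the slacks of the five upper bounds on $z$. We will see that a smallest representation generates the cut
$$-\tfrac14x_1-\tfrac18x_2-\tfrac18x_3+\tfrac34x_4+\tfrac34x_5\geqslant 1 .$$
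This is the inequality $z\leqslant 0$, which gives the optimal value. □

### 1.2 Proofs and their index

One may doubt that $\mu$ is a real improvement over $\gamma$. At an optimal basis the reduced costs are nonnegative, so the bound given by $\{x\geqslant0,\ c^\top x\geqslant1\}$ does not change when the negative $c_j$ are replaced by $0$. Whatever is lost elsewhere might be recovered by further gauge cuts from other tableaux. The following definition makes the question precise.

**Definition 1 (Proofs, index).** *The* index *of a cut is its number of negative coefficients. Let $g$ be affine. A* proof *of $g\leqslant0$ is a finite sequence $P=P_0\supset P_1\supset\dots\supset P_N$ such that $g\leqslant 0$ on $P_N$ and each $P_{i+1}$ is obtained from $P_i$ by adding one cut from a tableau for $P_i$. The index of the proof is the largest index of its cuts. The proof is* rational *if all its tableaux and cuts are.* □

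A tableau for a set is also a tableau for each of its subsets. Proofs can therefore be concatenated, and any cut in a proof can be replaced by a proof of that cut.

### 1.3 Goals and outline of the paper

Our goal is to measure how much the smallest representation adds to the gauge.

Section 2 extends Example 2 to every $q\geqslant4$, with $d=1$ and $S=\mathbb Z^q_+$. One cut proves the optimal value, but no proof of index below $q-1$ exists (Theorem 1). In every proof, some cut must thus have all but two of its coefficients negative.

Section 3 shows that this is extremal among rational proofs for bounded mixed integer programs. Such a proof can be brought to index $0$ if $q\leqslant3$, and to index at most $q-1$ if $d=1$ (Theorem 2). With one continuous variable, the worst-case index needed for $q=1,2,3,4,5,6,\dots$ is therefore exactly
$$0,\ 0,\ 0,\ 3,\ 4,\ 5,\ \dots$$
Section 4 gives an exponential lower bound on the length of proofs of small index, when $S$ is a union of half-spaces (Theorem 3).

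Negative coefficients go back to Glover [G1974]. For integer points of polyhedra they were studied in [DW2010], [BCCZ2010] and [FG2011]. Those works concern a single tableau, and the comparison of intersection cuts with disjunctive cuts in [BK2016] concerns a single round.

The closest results on repeated cutting are the infinite-rank examples of Cook, Kannan and Schrijver [CKS1990] and Jörg [J2007], and the characterizations in [BCM2012] and [D2012]. We borrow their use of integer points in the relative interiors of facets. Their lower bounds, however, come from restricting the disjunctions. Ours allow every $S$-free set, and even cuts that no cut-generating function produces. Only the signs are restricted.

## 2 One cut against infinitely many

### 2.1 The construction

Fix $q\geqslant4$ and put $m=q-1$, so that $n=m+2$. Write $y=(u,t)\in\mathbb R\times\mathbb R^m$. Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$ and $\mathbf 1$ their sum. Set
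$$w=2t_1+t_2+\dots+t_m,\qquad h=2m+2-t_2-2(t_1+\dots+t_m),$$
$$k_j=t_j\ \ (j\leqslant m),\qquad k_{m+1}=\tfrac{2}{m+1}\big((m+1)u-w\big),\qquad k_{m+2}=\tfrac2m\,(w-mu+m-1).$$
All the $k_i$ equal $1$ at $f=(\frac32,\mathbf 1)$. Expanding gives
$$\tfrac{m(m+1)}2\,(k_{m+1}+k_{m+2})-2k_1-k_2-\dots-k_m=m^2-1 .$$
After division by $m^2-1$, this identity reads
$$\sum_{i=1}^n\theta_ik_i=1,\qquad\text{with }\theta_1,\dots,\theta_m<0<\theta_{m+1},\theta_{m+2}. \tag{3}$$
Evaluation at $f$ gives $\sum\theta_i=1$. The span of the $k_i$ contains $1,t_1,\dots,t_m,u$, so the $k_i$ form a basis of the affine functions on $\mathbb R^q$.

Now define
$$V=\{y: k_i(y)\geqslant0\ \forall i\},\qquad S_0=\{y\in\mathbb Z^q: h(y)\geqslant 0\},\qquad F=V\cap S_0,$$
$$P=\{(y,z)\,:\, h(y)\geqslant0,\ \ 0\leqslant z\leqslant k_i(y)\ \forall i\}. \tag{4}$$
The set $V\cap\{h\geqslant0\}$ is bounded, so $P$ and $Q:=\operatorname{conv}F$ are polytopes. In this section, $S$ is any set with $F\subset S\subset S_0$.

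**Proposition 1.** *The polytope $Q$ is full-dimensional and $f\in\operatorname{int}Q$. For each $i$, the set $Q\cap\{k_i=0\}$ is a facet of $Q$ with a point $p_i\in F$ in its relative interior.*

*Proof.* An integer point $(u,t)$ lies in $F$ exactly when
$$t\geqslant 0,\qquad h\geqslant0,\qquad m(u-1)+1\leqslant w\leqslant(m+1)u .$$
Note that $h\geqslant0$ if $\sum t_j\leqslant m$ and $t_2\leqslant2$, and also if $\sum t_j=m+1$ and $t_2=0$.

For each $i$ we give $p_i$ and $m$ pairs of points of $F\cap\{k_i=0\}$. In each pair, the two displacements from $p_i$ are nonzero and opposite modulo the span of the earlier displacements. By induction, the displacements positively span the $m$-dimensional direction space of $\{k_i=0\}$.

– Take $p_1=(1,\mathbf 1-e_1)$. Use $(1,\mathbf 1-e_1\pm e_l)$ for $l\neq1$. Then use $(0,0)$ and $(2,(m+1)e_3)$.

– For $2\leqslant j\leqslant m$, take $p_j=(1,\mathbf 1-e_j)$. Use $(1,\mathbf 1-e_j\pm e_l)$ for $l\notin\{1,j\}$. Next, for one such $l$, use $(1,\mathbf 1-e_j-e_1)$ and $(1,\mathbf 1-e_j+e_1-e_l)$. Finally use $(0,0)$ and $(2,(m+1)e_1)$.

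– Take $p_{m+1}=(1,\mathbf 1)$ and $p_{m+2}=(2,\mathbf 1)$. In both cases, first keep $u$ fixed. Use $t=\mathbf 1\pm(e_l-e_3)$ for $l\notin\{1,3\}$, then $t=\mathbf 1+e_1-e_2-e_3$ and $t=\mathbf 1-e_1-e_2+3e_3$. The last pair for $p_{m+1}$ is $(0,0)$ and $(2,(m+1)e_1)$. The last pair for $p_{m+2}$ is $(1,e_3)$ and $(3,me_1+e_3)$.

Thus $Q\cap\{k_i=0\}$ has dimension $q-1$ and contains $p_i$ in its relative interior. These sets lie in distinct hyperplanes, so $Q$ is full-dimensional and they are facets. The midpoint $f$ of $p_{m+1}$ and $p_{m+2}$ is therefore interior. □

**Proposition 2 (One cut).** *The set $V$ is maximal $S$-free. At the vertex $(f,1)$ of $P$, its smallest representation generates the cut $z\leqslant0$, of index $q-1$.*

*Proof.* Suppose that $(u,t)\in S_0\cap\operatorname{int}V$, so that $t\geqslant\mathbf 1$. We have $h=1$ at $t=\mathbf 1$, and raising any $t_j$ by one lowers $h$ by at least two. Hence $t=\mathbf 1$. Then $1<u<2$, which is impossible. So $V$ is $S$-free. It is maximal because each of its facets has a point $p_i\in S$ in its relative interior.

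Let $x_i=k_i-z$. By (3), $\theta^\top x=1-z$. Hence $x$ determines $z$, then all the $k_i$, and then $y$. The $x_i$ thus form a tableau, with origin $(f,1)$. At its $j$th unit vector we have $z=1-\theta_j$, so
$$1-k_i(f+r_j)=\theta_j\quad(i\neq j),\qquad 1-k_j(f+r_j)=\theta_j-1 .$$
By (2), $\mu(r_j)=\theta_j$. The cut is $\theta^\top x\geqslant1$, that is, $z\leqslant0$. □

### 2.2 Deep cuts have prescribed signs

A cut close to $z\leqslant0$ must use one tableau variable for each point $p_i$. There are exactly as many variables as points, and this forces the signs of (3).

**Proposition 3.** *There is $\delta\in\,]0,1[$ with the following property. Let $H>0$, and take any tableau that is nonnegative on $Q\times\{0\}$ and at $(f,H)$. Every cut from this tableau that is violated by $(f,\delta H)$ has index $q-1$.*

*Proof.* By rescaling $z$, we may assume $H=1$. Suppose that the statement fails along a sequence $\delta\to0$. All limits below are taken along this sequence. Let $\mathcal A$ be the set of affine functions that are nonnegative on $Q$ and equal to $1$ at $f$. It is compact, since $f\in\operatorname{int}Q$.

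The cut holds on $F\times\{0\}$, hence on $Q\times\{0\}$, and it fails at $(f,\delta)$. Therefore
$$c^\top x-1=\lambda\,\big(a(y)-z\big), \tag{5}$$
where $\lambda>0$, the affine function $a$ is nonnegative on $Q$, and $a(f)<\delta$. Compactness of $\mathcal A$ gives $a\to0$.

Fix $i$. The point $(p_i,0)$ satisfies $x\geqslant0$. Since $p_i\in S$ and the cut is valid, no point $(p_i,z)$ with $z>a(p_i)$ does. Hence some tableau variable has the form
$$x_{j(i)}=\lambda_i\big(b_i(y)-z\big),\qquad \lambda_i>0,\quad b_i(p_i)\leqslant a(p_i).$$
By assumption, $b_i\geqslant0$ on $Q$ and $b_i(f)\geqslant1$. So $b_i/b_i(f)$ lies in $\mathcal A$, and its value at $p_i$ tends to $0$. By Proposition 1, the only member of $\mathcal A$ vanishing at $p_i$ is $k_i$. Thus $b_i/b_i(f)\to k_i$.

These $n$ limits are distinct, so $i\mapsto j(i)$ is eventually a permutation. Substituting $z=a(y)$ in (5) then gives the identity
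$$\sum_{i=1}^n\big[c_{j(i)}\lambda_ib_i(f)\big]\ \frac{b_i-a}{b_i(f)}=1 .$$
The functions $(b_i-a)/b_i(f)$ converge to the basis $k_1,\dots,k_n$. The numbers in brackets therefore converge to the coordinates $\theta_i$ of $1$ in this basis. Eventually $c_{j(i)}$ has the sign of $\theta_i$ for every $i$. The index is then $m=q-1$, a contradiction. □

A *round* adds simultaneously all the cuts of a given kind, from all tableaux for the current relaxation.

**Theorem 1 (Negative coefficients are necessary).** *Let $q\geqslant4$ and $S=\mathbb Z^q_+$. There are a rational polytope $P\subset\mathbb R^q_+\times\mathbb R$, given by $q+3$ inequalities, and a number $\delta>0$ depending on $q$, such that:*

*(i) The maximum of $z$ over (1) is $0$. The inequality $z\leqslant0$ is generated, at a vertex of $P$, by the smallest representation of a maximal $S$-free set.*

*(ii) For every $N$, the maximum of $z$ after $N$ rounds of all cuts of index at most $q-2$ is at least $\delta^N$. In particular, $z\leqslant0$ has no proof of index below $q-1$.*

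*Proof.* Take $P$ from (4). The coefficients of the linear part of $h$ are coprime, so $h$ is the first coordinate of an affine bijection of $\mathbb Z^q$. Translate the other coordinates by integers so that they are nonnegative on $P$. In the new coordinates, $F\subset\mathbb Z^q_+\subset S_0$. Proposition 2 gives (i).

Every relaxation is convex and contains $Q\times\{0\}$, and $P$ contains $(f,1)$. By Proposition 3 and induction, $(f,\delta^N)$ survives $N$ rounds. □

A cut valid for $\mathbb Z^q$ is valid for $\mathbb Z^q_+$. Statement (ii) therefore covers all the cuts of Example 1, together with their nonnegative strengthenings that use the integrality of $y$.

## 3 When gauges suffice

Throughout this section, $P$ is a rational polytope, $\pi(y,z)=y$, and
$$\pi(P)\cap\mathbb Z^q\subset S\subset\mathbb Z^q . \tag{6}$$
Thus (1) is the mixed integer set $P\cap(\mathbb Z^q\times\mathbb R^d)$, as in Theorem 1. All affine functions are rational. We call one *integral* if its coefficients and constant term are integers. A *gauge proof* is a rational proof whose cuts are generated by gauges of $S$-free sets. It has index $0$.

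### 3.1 Simplicial systems

**Definition 2 (Simplicial system).** *Affine functions $k_1,\dots,k_\ell$ on $\mathbb R^q$ form a* simplicial system *if their linear parts satisfy exactly one nontrivial linear relation up to scaling, this relation can be taken with nonnegative coefficients, and the set $U=\{y:k_i(y)>0\ \forall i\}$ is nonempty and disjoint from $S$. The system* covers *a polytope $M$ if $\operatorname{relint}M\subset U$.* □

For instance, $(k,1-k)$ is a simplicial system when $k$ is integral and nonconstant.

**Lemma 1.** *(i) Let $k_1,\dots,k_\ell$ be a simplicial system, and suppose that the linear part of $g$ is not spanned by those of the $k_i$. If $g\leqslant\varepsilon_ik_i$ on $P$ for all $i$, with rational $\varepsilon_i>0$, then $g\leqslant0$ has a gauge proof.*

*(ii) If $k(y)$ is integral, nonconstant and positive on $P$, then $k\geqslant1$ has a gauge proof.*

*Proof.* Since $P$ is bounded, any functions that are nonnegative on $P$ and have independent linear parts can be completed to a tableau.

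(i) Rescale so that all $\varepsilon_i=1$. Since $U\ne\emptyset$, the relation can be written $\sum\theta_ik_i=1$ with $\theta\geqslant0$. Put $\Theta=\sum\theta_i>0$ and $x_i=k_i-g$. If $\sum\lambda_ix_i$ is constant, then $\sum\lambda_i=0$ and $\lambda$ is a multiple of $\theta$, so $\lambda=0$. Complete the $x_i$ to a tableau and set $\theta_j=0$ for $j>\ell$.

We have $\theta^\top x=1-\Theta g$. Hence $k_i(f)=1/\Theta$ and $k_i(f+r_j)\geqslant(1-\theta_j)/\Theta$. By (2), the gauge of $\operatorname{cl}U$ satisfies $\gamma(r_j)\leqslant\theta_j$. Its cut implies $\theta^\top x\geqslant1$, that is, $g\leqslant0$.

(ii) Choose a rational $\eta\in\,]0,1[$ with $k\geqslant\eta$ on $P$, and complete $x_1=k-\eta$ to a tableau. The gauge of $\{0\leqslant k\leqslant1\}$ gives $x_1\geqslant1-\eta$. □

The next lemma adapts the convergence theorem of Owen and Mehrotra [OM2001].

**Lemma 2.** *If $g<0$ on the set (1), which may be empty, then $g\leqslant0$ has a gauge proof.*

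*Proof.* Let $P'\subset P$ be a rational polytope and let $k=y_i-l$ with $l\in\mathbb Z$. We first show that every inequality $g'\leqslant0$ valid for both $P'\cap\{k\leqslant0\}$ and $P'\cap\{k\geqslant1\}$ has a gauge proof from $P'$.

If one piece is empty, apply Lemma 1(ii) to $k$ or to $1-k$. Suppose that both are nonempty and that $g'\leqslant0$ does not already hold on $P'$. Then $g'$ is not an affine function of $k$. Linear programming duality gives $g'\leqslant\varepsilon_1k$ and $g'\leqslant\varepsilon_2(1-k)$ on $P'$, with $\varepsilon_1,\varepsilon_2>0$. Lemma 1(i) applies.

Now let $P^0=P$ and
$$P^{N+1}=\bigcap_{i,l}\operatorname{conv}\big(P^N\setminus\{l<y_i<l+1\}\big).$$
Each $P^N$ is a rational polytope whose inequalities have gauge proofs from $P$. By compactness, $P^\infty=\bigcap_N P^N$ satisfies $P^\infty=\operatorname{conv}(P^\infty\setminus\{l<y_i<l+1\})$ for all $i,l$. Its extreme points therefore lie in (1). So $g<0$ on $P^\infty$, and hence on $P^N$ for large $N$. □

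### 3.2 Critical faces

Let $g\leqslant0$ be valid for (1). On $\pi(P)$, define the concave function $\varphi(y)=\max\{g(y,z):(y,z)\in P\}$. Put
$$Q_g=\operatorname{conv}\{y\in\pi(P)\cap\mathbb Z^q:\varphi(y)=0\}.$$
Then $\varphi\geqslant0$ on $Q_g$. By concavity, on a nonempty face $M$ of $Q_g$ (possibly $Q_g$ itself), either $\varphi$ vanishes identically or $\varphi>0$ throughout $\operatorname{relint}M$. In the second case we call $M$ *critical*. A critical face has no integer point in its relative interior.

The following induction on faces is that of [J2007, Theorems 4 and 5] and [DPW2012]. Lemma 1 lets us carry it out with gauge cuts in place of general disjunctive cuts.

**Proposition 4.** *If every critical face of $Q_g$ is covered by a simplicial system, then $g\leqslant0$ has a gauge proof.*

*Proof.* We use induction on $\dim Q_g$. If $Q_g$ is empty, Lemma 2 applies. Assume that it is not.

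Suppose first that $g$ does not depend on $z$. The constant case is trivial, so after scaling $g=\alpha^\top y-\beta$ with $0\ne\alpha\in\mathbb Z^q$. The function $k=\lfloor\beta\rfloor+1-\alpha^\top y$ is at least $1$ on (1). Lemma 2 proves $k\geqslant\frac12$. Lemma 1(ii) then proves $k\geqslant1$, which implies $g\leqslant0$.

From now on, $g$ depends on $z$. Since $\pi(P)\cap\mathbb Z^q$ is finite, we have the following fact. If $k(y)$ is affine and nonnegative on $Q_g$, then for small $\varepsilon>0$,
$$g-\varepsilon k\leqslant0\ \text{ is valid for (1)},\qquad Q_{g-\varepsilon k}=Q_g\cap\{k=0\}. \tag{7}$$

– Suppose that $Q_g$ is not critical. Take a rational $\bar y\in\operatorname{relint}Q_g$. Since $\varphi(\bar y)=0$, duality gives a rational $\alpha$ with $g\leqslant\alpha^\top(y-\bar y)$ on $P$. If $\alpha=0$ we are done. Otherwise the right-hand side is nonnegative on $Q_g$, so it vanishes there. As $Q_g$ contains an integer point, the right-hand side is a positive multiple of an integral function $k$. By (7) and Lemma 2, we can prove $g\leqslant\varepsilon(1-k)$. Lemma 1(i), applied to $(k,1-k)$, finishes the proof.

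– Suppose that $Q_g$ is critical, and let $k_1,\dots,k_\ell$ cover it. Each $Q_g\cap\{k_i=0\}$ is a proper face, possibly empty. Above this face, $g-\varepsilon k_i$ and $g$ coincide. So the critical faces for $g-\varepsilon k_i$ are critical for $g$. By (7) and induction, we can prove $g\leqslant\varepsilon k_i$ for all $i$. Lemma 1(i) again finishes the proof. □

### 3.3 Integral polytopes in dimension three

We use the following classification [AWW2011, Theorem 2.2], [AKW2017, Section 1, Theorem 1 and Corollary 2]. The proof in the second reference includes a computer search.

Up to affine bijections of the lattice, a full-dimensional integral polytope with no interior integer point is contained in:

– $[0,1]$, in dimension one;

– $[0,1]\times\mathbb R$ or $T=\operatorname{conv}\{0,2e_1,2e_2\}$, in dimension two;

– $[0,1]\times\mathbb R^2$, $T\times\mathbb R$, or one of twelve integral polytopes, in dimension three.

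The twelve polytopes have no interior integer point, and each of their facets has an integer point in its relative interior. Seven are simplices. The other five, which we call *exceptional*, are
$$\begin{aligned}
M_8&=\operatorname{conv}\{\pm2e_1,\pm2e_2,(1,1,2)\},\\
M_9&=\operatorname{conv}\{-e_1,2e_1,-e_2,2e_2,(1,1,3)\},\\
M_{10}&=\operatorname{conv}\{e_1,e_2,-e_1-e_2\}+[0,1](1,2,3),\\
M_{11}&=\operatorname{conv}\{\pm e_1,2e_2\}+[0,1](1,0,2),\\
M_{12}&=[0,1](-1,1,0)+[0,1](1,1,0)+[0,1](1,1,2).
\end{aligned}$$

**Proposition 5.** *Let $q\leqslant3$, and let $M\subset\mathbb R^q$ be a nonempty integral polytope with no integer point in its relative interior. Then $M$ is covered by a simplicial system, or it is equivalent to an exceptional polytope.*

*Proof.* We find systems for which $U$ contains no integer point at all. After a lattice bijection, $M$ is full-dimensional in a coordinate subspace, and we may ignore the other coordinates. The facet functions of a lattice-free simplex, or of its product with a linear space, form a simplicial system. It remains to treat a three-dimensional $M$ properly contained in an exceptional polytope. Such an $M$ misses a vertex $v$ of that polytope.

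The following maps are lattice symmetries.

– For $M_8$: $y\mapsto(y_3-y_2,\,y_1,\,y_3)$.

– For $M_9$: $y\mapsto(y_2,\,y_1,\,y_3)$.

– For $M_{10}$: $y\mapsto(y_3-y_2,\,y_1-y_2+y_3,\,y_3)$ and $y\mapsto(1+y_2-y_3,\,2+y_1-y_3,\,3-y_3)$.

– For $M_{11}$: $y\mapsto(y_3-y_1,\,y_2,\,y_3)$ and $y\mapsto(1-y_1,\,y_2,\,2-y_3)$.

In the coordinates $(y_2-y_1,\,y_1+y_2-y_3,\,y_3)$, the polytope $M_{12}$ is $[0,2]^3$ and the lattice consists of the integer triples with even sum. The three reflections of this cube in its middle planes preserve the lattice.

Up to these symmetries, $v$ appears in the table below.

| Polytope | $v$ | Functions $k_i$ | Weights |
|---|---|---|---|
| $M_8$ | $(2,0,0)$ | $y_3,\ \ 1-y_1,\ \ 2+y_1+y_2-2y_3,\ \ 2+y_1-y_2-y_3$ | $3,2,1,1$ |
| $M_8$ | $(1,1,2)$ | $y_3,\ \ 1-y_3$ | $1,1$ |
| $M_9$ | $(2,0,0)$ | $y_3,\ \ 1-y_1,\ \ 1+y_1+y_2-y_3,\ \ 2+2y_1-y_2-y_3$ | $2,3,1,1$ |
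| $M_9$ | $(-1,0,0)$ | $y_3,\ \ y_1,\ \ 2-y_1-y_2,\ \ 2-y_1+2y_2-y_3$ | $1,3,2,1$ |
| $M_9$ | $(1,1,3)$ | $y_3,\ \ 1+y_1-y_3,\ \ 1+y_2-y_3,\ \ 2-y_1-y_2$ | $2,1,1,1$ |
| $M_{10}$ | $(-1,-1,0)$ | $y_1,\ \ 3-y_3,\ \ 1-y_1-y_2+y_3,\ \ 1-y_1+2y_2-y_3$ | $3,1,2,1$ |
| $M_{11}$ | $(-1,0,0)$ | $y_1,\ \ y_2,\ \ 2-y_3,\ \ 2-2y_1-y_2+y_3$ | $2,1,1,1$ |
| $M_{11}$ | $(0,2,0)$ | $y_2,\ \ 2-y_3,\ \ 1+y_1-y_2,\ \ 1-y_1-y_2+y_3$ | $2,1,1,1$ |
| $M_{12}$ | $(0,0,0)$ | $y_2-1,\ \ 2-y_3,\ \ 2+y_1-y_2,\ \ 2-y_1-y_2+y_3$ | $2,1,1,1$ |

In each row, the weighted sum of the functions is constant and equals the sum of the weights minus one. So no integer point makes all the functions positive. The weights also give the only relation among the linear parts.

Each function is at least $-1$ at $v$ and nonnegative at the other vertices. It is therefore greater than $-1$, hence nonnegative, at every integer point of the polytope other than $v$. So it is nonnegative on $M$ and positive on $\operatorname{int}M$. □

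### 3.4 Sharpness

**Theorem 2 (Removing negative coefficients).** *Let $P$ be a rational polytope and let $S$ satisfy (6). Suppose that an inequality has a rational proof.*

*(i) If $q\leqslant3$, it has a rational proof of index $0$, whatever the value of $d$.*

*(ii) If $d=1$, it has a rational proof of index at most $q-1$.*

*In both cases, each cut of the new proof is either a cut of the old one or is generated by a gauge.*

*Proof.* It suffices to replace each cut of excessive index by a gauge proof. Fix such a cut and put $g=1-c^\top x$. Rename as $P$ the relaxation to which it is added, and note that (6) still holds. By Proposition 4, we need only cover each critical face $M$ of $Q_g$.

(i) Here some $c_j$ is negative. By Proposition 5, it is enough to show that $M$ is not equivalent to an exceptional polytope. Suppose that it is, and consider
$$C=\{f+Rx \,:\, x\geqslant0,\ c^\top x<1\}.$$
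This convex set misses $S$, and its closure contains $M$. If $C$ had a point outside $M$, the relative interior of some facet of $M$ would lie in $\operatorname{int}\operatorname{cl}C=\operatorname{int}C$. That relative interior contains an integer point, which belongs to $S$ by (6). Hence $C\subset M$.

As $C$ contains the half-line $f+\mathbb R_+r_j$, we get $r_j=0$. Now $X$ is nonempty, and increasing $x_j$ keeps a point in $X$ while eventually violating the cut. This is a contradiction.

(ii) Here the index is at least $q=n-1$. The existence of a critical face implies that $X\ne\emptyset$ and that $g$ depends on $z$. So we may assume $c_1>0>c_2,\dots,c_n$, and use $(y,g)$ as coordinates. Write
$$x_j=k_j(y)+\lambda_jg .$$
Then $\sum c_jk_j=1$, and all the $k_j$ are nonnegative on $M$. The functions $1,k_1,\dots,k_n$ span the affine functions of $y$, and $k_1$ is a combination of the others. Hence the $q$ functions $k_2,\dots,k_n$ have independent linear parts.

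Let $J$ be the set of $j\geqslant2$ such that $k_j$ vanishes on $M$. Some point of $P$ above $M$ has $g>0$, so $\lambda_j\geqslant0$ for $j\in J$. By rationality, there is a rational $\eta>0$ such that no $k_j$ takes a value in $]-\eta,0[$ on $\mathbb Z^q$. Consider the functions
$$1,\qquad k_j+\eta\ \ (j\in J),\qquad k_j\ \ (j\geqslant2,\ j\notin J).$$
They are positive on $\operatorname{relint}M$. The only relation among their linear parts is that the first one is zero.

Suppose that they are all positive at some $y\in S$. Then $k_j(y)\geqslant0$ for $j\in J$, and $k_j(y)>0$ for the other $j\geqslant2$. The identity $\sum c_jk_j=1$ gives $k_1(y)>0$. The point above $y$ with small $g>0$ therefore satisfies $x\geqslant0$ and violates the cut, which is impossible. So these functions form a simplicial system covering $M$. □

## 4 One cut against exponentially many

Theorem 1 is about reaching a bound exactly. When $S$ is a union of half-spaces, negative coefficients can also save exponentially many cuts in a problem where $P$ lies at a positive distance from $S$.

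Let $q=2m$ with $m\geqslant1$, let $d=0$, and put $\varepsilon=\frac1{4m(m+1)}$. On $\mathbb R^{q}$ define
$$Y=1+y_{m+1}+\dots+y_{2m},\qquad y_0=Y-y_1-\dots-y_m,$$
and set
$$S=\bigcup_{i=0}^{2m}\{y: y_i\leqslant0\},\qquad P=\{y \,:\, \varepsilon Y\leqslant1,\ \ y_i\geqslant\varepsilon Y\ \text{for } 0\leqslant i\leqslant 2m\}. \tag{8}$$
The set $V=\{y:y_0,\dots,y_{2m}\geqslant0\}$ is the only maximal $S$-free set with nonempty interior. Summing the constraints with $i>m$ gives $(1-m\varepsilon)Y\geqslant1$ on $P$. So $P$ is a polytope inside $\operatorname{int}V$, and (1) is empty. A *refutation* is a proof that ends with $P_N=\emptyset$.

**Theorem 3 (Exponential separation).** *For the data (8), one cut from the smallest representation of $V$ is a refutation. For $0\leqslant\nu\leqslant q/2$, every refutation of index at most $\nu$ has at least*
$$\frac12\binom{q}{q/2}\Big/\binom{q}{\nu}$$
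*cuts. In particular, a refutation by gauges needs $\Omega(2^q/\sqrt q)$ cuts.*

*Proof.* The functions $x_i=y_i-\varepsilon Y$, $1\leqslant i\leqslant2m$, form a tableau, in which
$$(1-m\varepsilon)Y=1+\sum_{j>m}x_j,\qquad y_0=1-\sum_{j\leqslant m}x_j+\sum_{j>m}x_j .$$
Move from $x=0$ to the $j$th unit vector. If $j\leqslant m$, then $y_0$ drops to $0$ and no other $y_i$ decreases, so $\mu(r_j)=1$. If $j>m$, then $y_0$ doubles and every other $y_i$ at least doubles, so $\mu(r_j)=-1$. The cut is therefore $y_0\leqslant0$, which removes all of $P$.

For the lower bound, let $\Delta_a$ denote the standard $a$-simplex. We use two classical facts [DRS2010, Section 6.2]: all full-dimensional simplices spanned by vertices of $\Delta_a\times\Delta_b$ have the same volume, and $\binom{a+b}{b}$ of them triangulate this product. The volume of a simplex is a convex function of each vertex. Hence every simplex contained in $\Pi=\Delta_m\times\Delta_m$ has volume at most $\operatorname{vol}(\Pi)/\binom{2m}m$.

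The projective map
$$\Phi(y)=\frac1Y\,(y_0,\dots,y_m;\ y_{m+1},\dots,y_{2m},1)$$
identifies $\Pi$ with a cross-section of the closed cone $\widehat V$ generated by $V\times\{1\}$. The set $\Phi(P)$ consists of the points of $\Pi$ with all coordinates at least $\varepsilon$. Thus
$$\operatorname{vol}\Phi(P)=\big(1-\tfrac1{4m}\big)^{2m}\operatorname{vol}\Pi\geqslant\tfrac12\operatorname{vol}\Pi .$$

Consider a cut from any tableau, with $a$ positive and $b\leqslant\nu$ negative coefficients. The points that it removes lie in $D=\{x\geqslant0:c^\top x<1\}$. This set misses $S$, so it is contained in $V$. The closed cone generated by $D\times\{1\}$ is
$$\{(x,x_0)\geqslant0 \,:\, c^\top x\leqslant x_0\},$$
and it lies in $\widehat V$. After adding a slack and rescaling the variables, its defining constraint equates a sum of $a+1$ nonnegative variables with a sum of $b+1$ others. The cone is therefore the product of an orthant and a cone over $\Delta_a\times\Delta_b$.

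It is thus a union of $\binom{a+b}b\leqslant\binom q\nu$ simplicial cones. Their cross-sections are simplices in $\Pi$, so
$$\operatorname{vol}\Phi(D)\leqslant\binom q\nu\operatorname{vol}(\Pi)\Big/\binom q{q/2}.$$
In a refutation, the sets $\Phi(D)$ cover $\Phi(P)$, and the bound follows. □

This argument uses the fact that $S$ confines all $S$-free sets to $V$. We do not know whether a lower bound exponential in $q$ holds for refutations with $S=\mathbb Z^q_+$.
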